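\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\hz}{\hat z}
\newcommand{\tz}{\tilde z}
\newcommand{\bx}{\bar x}
\newcommand{\bs}{\bar\sigma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A Partially Inexact ADMM at the Factorization Cost of a Single Interior-Point Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total cost of an inexact alternating direction method of multipliers (ADMM) is usually bounded by the number of iterations times the cost of one subproblem. We show that, for interior-point inner solvers, this product can be replaced by a sum. The first block may be any convex function described by a $\nu$-self-concordant barrier, and the second block is accessed only through its ADMM subproblem. After an initial centering, our method reaches a KKT residual $\bar\rho$ in $\bO(1/\bar\rho)$ iterations. Over the whole run it evaluates the barrier and factors a matrix only $\bO(\sqrt\nu\log(1/\bar\rho))$ times, which is the classical bound for solving just one subproblem. The remaining inner work is one solve with a stored factorization per iteration. The method needs no smoothness, strong convexity, rank condition or estimate of the distance to a solution, and no condition number of the subproblems enters the bounds. The factorization bound is optimal among short-step methods. We also prove an amortized bound for the classical, unaccelerated ADMM.
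\\[2mm]
2020 Mathematics Subject Classification: 47H09, 49M27, 90C25, 90C51, 90C60.
\\[2mm]
Key words: alternating direction method of multipliers, relative error criterion, self-concordant barrier, warm start, Halpern iteration, inner iteration-complexity.
\end{abstract}

\section{Introduction}

This paper bounds the total work that an inexact alternating direction method of multipliers (ADMM) spends on its subproblems when it is applied to the convex program
\begin{equation}\label{prob}
\min\{f(x)+g(y): Ax+By=b\}.
\end{equation}
Inexact variants exist in order to save this work, so it is the natural measure of their success.

Summable errors in the subproblems were allowed in \cite{EB}, and relative errors in \cite{EY}. Adona, Gon\c calves and Melo \cite{AGM} proposed a partially inexact method, in which the first subproblem is solved up to a relative error and the second is solved exactly with a proximal term. They proved a pointwise $\bO(1/\sqrt k)$ bound and an ergodic $\bO(1/k)$ bound. These results count outer iterations. Their experiments also count inner iterations, and show roughly four to six Newton steps per outer iteration on logistic regression, but their theory does not bound this number. The difficulty of doing so for relative error methods is pointed out in \cite[Remark~2.8]{ALN}. For first-order inner solvers there are results on the inner work, for instance \cite{HZ,LQ,LXY}, which depend on Lipschitz or strong convexity constants.

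The general tool that is free of such constants is the interior-point method \cite{NN}. With a barrier of parameter $\nu$, it solves one subproblem to accuracy $\varepsilon$ with $\bO(\sqrt\nu\log(1/\varepsilon))$ matrix factorizations. Used in each of $k$ iterations, it gives $\bO(k\sqrt\nu\log(1/\varepsilon))$. One would like to start each solve from the previous one, but warm-start guarantees such as those of \cite{YW} involve condition measures of the data. We show that inside the ADMM the factor $k$ can be removed. Our contributions are:
\begin{enumerate}
\item[(1)] a procedure that follows the solutions of a sequence of barrier subproblems, and whose number of factorizations is controlled by a monotonicity term that the usual analysis of the ADMM discards (Lemma~\ref{lem:track});
\item[(2)] a proof that, with this procedure, the classical ADMM keeps its $\bO(1/\sqrt k)$ rate, and that the $k$ iterations it takes to reach a residual $\bar\rho$ use $\bO(\sqrt{\nu k\log(1/\bar\rho)})$ factorizations (Theorem~\ref{th:plain});
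\item[(3)] the main result, an anchored variant that reaches the residual $\bar\rho$ in $\bO(1/\bar\rho)$ iterations with $\bO(\sqrt\nu\log(1/\bar\rho))$ factorizations in total (Theorem~\ref{th:main} and Corollary~\ref{cor:main}), together with a matching lower bound for short-step methods (Proposition~\ref{pr:lower}).
\end{enumerate}

The outer rates are known for exact subproblems. The order $1/\sqrt k$ is tight for the residual of the classical ADMM \cite{CSYZZ}, and Halpern's anchoring \cite{Halpern} improves it to $1/k$ \cite{Kim,SYZZ}. Inexact anchored proximal methods are studied in \cite{YLHLT,JY}. Barriers have also been combined with splitting before. The proximal path-following method of \cite{TKC} takes $\bO(\sqrt\nu\log(1/\varepsilon))$ steps, but each step minimizes the nonsmooth term plus a quadratic in the Hessian metric, which in general needs an iterative solver of its own. Interior-point Lagrangian decomposition \cite{NS} solves Newton systems in the coupling multipliers. The method of \cite{LMYZ} applies the ADMM to barrier problems whose subproblems have explicit solutions. We know of no earlier method that attains the $\bO(1/\bar\rho)$ iteration bound and the factorization bound of a single interior-point solve at the same time.

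Section~\ref{sec:prelim} collects basic facts and develops our two tools. Section~\ref{sec:admm} states the method and proves its complexity bounds. Section~\ref{sec:ex} discusses sharpness and two applications, and Section~\ref{sec:concl} concludes.

\section{Preliminary Results}\label{sec:prelim}

We first recall some properties of self-concordant barriers. We then analyze the inner procedure and the outer framework separately.

\subsection{Notation and Basic Definitions}

All spaces are finite-dimensional and Euclidean, and arithmetic is exact. For a self-adjoint operator $M\succeq0$ we write $\|z\|_M=\inner{Mz}{z}^{1/2}$. The set $\partial_\varepsilon f(x)$ consists of the vectors $u$ with $f(x')\ge f(x)+\inner{u}{x'-x}-\varepsilon$ for all $x'$. The indicator function of a set $C$ is $\iota_C$.

Let $C\subset\X$ be closed and convex with nonempty interior, and let $\nu\ge1$. Consider a convex function $F$ on $\inte C$, three times continuously differentiable, that tends to $+\infty$ at the boundary. Put
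\[
\|h\|_x=\inner{\nabla^2F(x)h}{h}^{1/2},\qquad \|s\|_x^*=\sup\{\inner{s}{h}:\|h\|_x\le1\}.
\]
Then $F$ is a \emph{$\nu$-self-concordant barrier} for $C$ if $|D^3F(x)[h,h,h]|\le2\|h\|_x^3$ and $\|\nabla F(x)\|_x^*\le\sqrt\nu$ for all $x\in\inte C$ and all $h$. We fix such a pair $(C,F)$. The next facts are standard; see \cite[Chapter~2]{NN} and \cite[Sections~4.1 and~4.2]{Nes}. If $C$ contains lines, then $F$ is constant along them and the facts are applied on the quotient space.

\begin{theorem}\label{th:sc}
Let $x\in\inte C$ and $t=\|h\|_x<1$. Then:
\begin{itemize}
\item[(a)] $x+h\in\inte C$, $\ \|\cdot\|_{x+h}\le\|\cdot\|_x/(1-t)$ and $\|\cdot\|^*_{x+h}\le\|\cdot\|^*_x/(1-t)$;
\item[(b)] $\|\nabla F(x+h)-\nabla F(x)-\nabla^2F(x)h\|_x^*\le t^2/(1-t)$;
\item[(c)] $\inner{\nabla F(x)}{x'-x}\le\nu$ for all $x'\in C$;
\item[(d)] if $\delta=\|s-\nabla F(x)\|_x^*<1$, then $s=\nabla F(x^\circ)$ for some $x^\circ\in\inte C$ with $\|x^\circ-x\|_x\le\delta/(1-\delta)$.
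\end{itemize}
\end{theorem}

\subsection{A Tracking Procedure for Barrier Subproblems}\label{sec:track}

Let $P\succeq0$ be such that $P+\nabla^2F(x)\succ0$ on $\inte C$. The barrier version of the problem
\begin{equation}\label{sub}
\min\left\{\tfrac12\inner{Px}{x}-\inner{q}{x}:x\in C\right\}
\end{equation}
is the equation $Px+\sigma^2\nabla F(x)=q$, where $\sigma>0$. We want to follow its solution as $q$ and $\sigma$ change. The procedure below keeps $Px+w=q$ exactly, where $w$ approximates $\sigma^2\nabla F(x)$. Its state consists of $(x,\sigma,w)$, a clock $\ell$, and the data stored at the latest refresh. A \emph{refresh} sets
\[
\bx=x,\qquad \bs=\sigma,\qquad \xi=\nabla F(x)-w/\sigma^2,\qquad \ell=0,
\]
factors $K=P+\bs^2\nabla^2F(\bx)$, and computes $\zeta=10\bs^2K^{-1}\xi$. The barrier is evaluated only at refreshes. The procedure is started once, by a refresh at a triple satisfying
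\begin{equation}\label{start}
x\in\inte C,\qquad \|\nabla F(x)-w/\sigma^2\|_x^*\le1/40,
\end{equation}
and its state is kept from one call to the next.

\medskip\noindent
{\bf Tracking procedure}
\\[1mm]
Step 0. The input is $(q^+,\sigma^+)$, where $\sigma^+>0$ and $\dot q:=q^+-Px-w$ lies in the range of $P$. Set $\dot\sigma=\sigma^+-\sigma$ and $t=0$.
\\
Step 1. Compute
\[
p=K^{-1}\big(\dot q-2\bs\dot\sigma\nabla F(\bx)\big),\qquad a=2\sqrt\nu\,|\dot\sigma|/\bs,\qquad v=\|p\|_{\bx}+a,\qquad h=p-v\zeta .
\]
Step 2. Take the largest $s\in[0,1-t]$ with $\ell+sv\le1/10$, and add $s\,(h,\dot\sigma,\dot q-Ph,v,1)$ to $(x,\sigma,w,\ell,t)$.
\\
Step 3. If $\ell=1/10$, refresh. If $t<1$, go to Step 1. Otherwise return $(x,w)$.

\medskip
The \emph{length} $\Lambda$ of a call is the sum of its clock increments $sv$. Consecutive calls of total length $L$ make at most $1+10L$ refreshes. Each call needs one solve with $K$, and each refresh adds at most two.

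\begin{remark}
Moving along a segment of data resembles the online active set strategy \cite{FBD}. Reusing Hessians is also a familiar device \cite{DCJ}, as is counting interior-point steps by length in the Hessian metric \cite{NT}. The particular feature here is the term $v\zeta$. The centering error $\xi$ is not removed by a Newton correction, which would make $x$ jump. It is removed gradually, in proportion to the distance travelled. This is why inequality \eqref{key} below contains no term for the centering error.
\end{remark}

\begin{lemma}\label{lem:track}
Every call ends after finitely many steps. If it has length $\Lambda$ and takes $(x,\sigma,w)$ to $(x^+,\sigma^+,w^+)$, then:
\begin{itemize}
\item[(a)] $x^+\in\inte C$, $\ Px^++w^+=q^+$ and $\|\nabla F(x^+)-w^+/(\sigma^+)^2\|_{x^+}^*\le1/10$;
\item[(b)] $w^+\in\partial_\varepsilon\iota_C(x^+)$ with $\varepsilon=2\nu(\sigma^+)^2$;
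\item[(c)] we have
\begin{equation}\label{key}
\tfrac18\,\sigma\sigma^+\Lambda^2\le\inner{w^+-w}{x^+-x}+14\nu(\sigma^+-\sigma)^2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We regard Step 2 as a motion with constant velocity, so that $(x,\sigma,w)$ is a continuous piecewise linear function of $t$.

(a) Suppose that $\|\xi\|_{\bx}^*\le1/40$ at the latest refresh. By \eqref{start}, this holds at the first one. Since $\bs^2\|\zeta\|_{\bx}^2\le\inner{K\zeta}{\zeta}=10\bs^2\inner{\xi}{\zeta}$, we have $\|\zeta\|_{\bx}\le1/4$. Hence
\begin{equation}\label{speed}
\tfrac34v\le\|h\|_{\bx}+a\le\tfrac54v .
\end{equation}
By the definitions of $p$, $h$ and $\zeta$, the velocity of $w$ is
\begin{equation}\label{wdot}
\dot w=\dot q-Ph=2\bs\dot\sigma\nabla F(\bx)+\bs^2\nabla^2F(\bx)h+10v\bs^2\xi .
\end{equation}
We integrate from the latest refresh, which may belong to an earlier call. Up to the next refresh,
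\[
w=\bs(2\sigma-\bs)\nabla F(\bx)+\bs^2\nabla^2F(\bx)(x-\bx)-(1-10\ell)\bs^2\xi .
\]
Put $e=\sigma/\bs-1$, $u_1=\|x-\bx\|_{\bx}$ and $u_2=2\sqrt\nu|e|$. By \eqref{speed}, $u_1+u_2\le5\ell/4\le1/8$. In particular $x\in\inte C$ and $|e|\le1/16$. The formula for $w$ gives
\[
\nabla F(x)-w/\sigma^2=E+(1-10\ell)(1+e)^{-2}\xi,
\]
where
\[
E=\big[\nabla F(x)-\nabla F(\bx)-\nabla^2F(\bx)(x-\bx)\big]+\frac{e^2}{(1+e)^2}\nabla F(\bx)+\frac{e(2+e)}{(1+e)^2}\nabla^2F(\bx)(x-\bx).
\]
By Theorem~\ref{th:sc}(b) and $\nu\ge1$,
\[
\|E\|_{\bx}^*\le\tfrac87u_1^2+\tfrac13u_2^2+\tfrac65u_1u_2\le\tfrac87(u_1+u_2)^2\le\tfrac1{56},
\]
so $\|E\|_x^*\le1/49$ by Theorem~\ref{th:sc}(a). At the next refresh $\ell=1/10$, so the new $\xi$ equals $E$. The assumption on $\xi$ therefore holds at every refresh, by induction. Moreover, at all times,
\[
\|\nabla F(x)-w/\sigma^2\|_x^*\le\tfrac1{49}+\tfrac87\left(\tfrac{16}{15}\right)^2\tfrac1{40}<\tfrac1{10}.
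\]
Finally, $Px+w$ moves with velocity $\dot q$, so it equals $q^+$ at $t=1$. We show in (c) that $t=1$ is reached.

(b) Apply Theorem~\ref{th:sc}(d) at $x^+$ to $s=w^+/(\sigma^+)^2$, and then Theorem~\ref{th:sc}(c) at $x^\circ$. For $x'\in C$ we get
\[
\inner{s}{x'-x^+}=\inner{s}{x'-x^\circ}+\inner{s}{x^\circ-x^+}\le\nu+\tfrac19\left(\sqrt\nu+\tfrac1{10}\right)\le2\nu .
\]

(c) Write $r=\|h\|_{\bx}$. From \eqref{wdot} and the bound $v\le4(r+a)/3$,
\[
\inner{\dot w}{h}\ge\bs^2r\Big(r-a-\frac v4\Big)\ge\frac{\bs^2}3(2r^2-4ar)=\frac{\bs^2}3\big[(r+a)^2+(r-3a)^2-10a^2\big].
\]
Now use $r+a\ge3v/4$, $\ \bs\ge\frac{16}{17}\sigma(t)$ and $\bs^2a^2=4\nu\dot\sigma^2$. We obtain
\begin{equation}\label{power}
\tfrac18\sigma(t)^2v^2-14\nu\dot\sigma^2\le\inner{\dot w}{h}=\inner{\dot q}{h}-\|h\|_P^2 .
\end{equation}
If $\dot q=Pu$, the right side is at most $\|u\|_P^2/4$. Thus $v$ is bounded during the call. The time between two refreshes is then bounded below, and the call is finite.

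We integrate \eqref{power} over $[0,1]$. Since $\int_0^1h\,dt=x^+-x$, Jensen's inequality bounds the integral of the right side by
\[
\inner{\dot q}{x^+-x}-\|x^+-x\|_P^2=\inner{w^+-w}{x^+-x}.
\]
Since $\sigma(t)$ is affine, $\int_0^1\sigma(t)^{-2}dt=1/(\sigma\sigma^+)$. As $\Lambda=\int_0^1v\,dt$, the Cauchy--Schwarz inequality gives $\sigma\sigma^+\Lambda^2\le\int_0^1\sigma(t)^2v^2dt$. This proves \eqref{key}.
\end{proof}

\subsection{A Two-Stage Anchored Framework}\label{sec:frame}

Let $M\succeq0$ act on a space $\Z$, and let $\Omega\subset\Z$ be nonempty. Throughout the paper,
\[
\tau=1/50,\qquad d_0=\inf\{\|z_0-z^*\|_M^2:z^*\in\Omega\}.
\]
In the framework below, $\hz_k$ stands for an approximate image of $z_{k-1}$ under a nonexpansive map, $\rho_k$ for its accuracy, and $\lambda_k$ for its cost.

\medskip\noindent
{\bf Two-stage anchored framework}
\\[1mm]
Step 0. Choose $z_0\in\Z$, $\rho_1>0$ and an integer $N\ge1$. Set $R_0=\rho_1/\tau$ and $k=1$.
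\\
Step 1. Set
\begin{equation}\label{rho}
\rho_k=\frac{\tau R_{k-1}}{\sqrt k}\quad\text{if }k\le N,\qquad\quad \rho_k=\frac{2N-k}N\,\rho_N\quad\text{if }k>N.
\end{equation}
Find $\hz_k\in\Z$ and, if $k\ge2$, a number $\lambda_k\ge0$ such that
\begin{align}
\tau\|\hz_1-z_0\|_M\le\rho_1&\le3\tau\|\hz_1-z_0\|_M &&(k=1),\label{F0}\\
\|\hz_k-z^*\|_M^2&\le\|z_{k-1}-z^*\|_M^2+4\rho_k^2 &&(z^*\in\Omega),\label{F1}\\
\|\hz_k-\hz_{k-1}\|_M^2+\tfrac14\rho_k\rho_{k-1}\lambda_k^2&\le\|z_{k-1}-z_{k-2}\|_M^2+28(\rho_k-\rho_{k-1})^2 &&(k\ge2).\label{F2}
\end{align}
Step 2. Set $R_k=\max\{R_{k-1},\|\hz_k-z_0\|_M\}$ and
\begin{equation}\label{update}
z_k=\frac{4z_0+k\hz_k}{k+4}\quad\text{if }k\le N,\qquad z_k=z_{k-1}+\frac{2N-k}{2N-k+1}(\hz_k-\hz_{k-1})\quad\text{if }k>N.
\end{equation}
Stop if $k=2N-1$. Otherwise increase $k$ by one and return to Step 1.

\begin{remark}
(i) The first stage is a Halpern iteration, which we analyze through successive differences as in \cite{SS}. Its errors $\rho_k^2$ are not summable, but the anchor absorbs them. (ii) The second stage uses the coefficients of the dual Halpern method of \cite{YKSR}. Here its role is to slow the iterates down while $\rho_k$ decreases, so that the cost stays logarithmic. (iii) The first stage does not use $N$, which may therefore be chosen during the run.
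\end{remark}

Condition \eqref{F1} with $k=1$ gives $\|\hz_1-z_0\|_M\le2\sqrt{d_0}+2\rho_1$. Together with \eqref{F0}, this yields
\begin{equation}\label{rho1}
\rho_1\le7\tau\sqrt{d_0}.
\end{equation}

\begin{theorem}\label{th:frame}
The iterates of the framework have the following properties.
\begin{itemize}
\item[(a)] For $1\le k\le N$ and $z^*\in\Omega$, we have $R_k\le7\sqrt{d_0}$, and both $\|z_{k-1}-z^*\|_M$ and $\|\hz_k-z^*\|_M$ are at most $\frac43\|z_0-z^*\|_M$.
\item[(b)] $\|\hz_k-z_{k-1}\|_M\le6R_k/k$ for $k\le N$, and $\|\hz_k-z_{k-1}\|_M\le10R_N/N$ for $N\le k\le2N-1$.
\item[(c)] $\sum_{k=2}^{2N-1}\lambda_k\le750\lceil\log_2N\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
We omit the subscript $M$. Put $s_k=\|z_k-z_{k-1}\|$, $\ u_k=\|\hz_k-\hz_{k-1}\|$ and $\eta_k=\rho_k\rho_{k-1}\lambda_k^2/4$.

\emph{Proof of (a).} Let $d=\|z_0-z^*\|^2$. We claim that $\|z_k-z^*\|^2\le d+\tau^2R_k^2$ for $0\le k\le N$. This is clear for $k=0$. If it holds for $k-1$, then \eqref{F1} gives
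\[
\|\hz_k-z^*\|^2\le d+\tau^2R_{k-1}^2\,(k+4)/k,
\]
and the claim for $k$ follows from \eqref{update} and convexity. Since $\sqrt5\,\tau<1/21$, both distances in (a) are at most $\sqrt d+R_{k-1}/21$. Hence $\|\hz_k-z_0\|\le2\sqrt{d_0}+R_{k-1}/21$. Starting from \eqref{rho1}, induction gives $R_k\le7\sqrt{d_0}$, and (a) follows.

\emph{The first stage.} We show by induction that, for $1\le k\le N$,
\begin{equation}\label{ind}
s_k^2\le\frac{3R_{k-1}^2}{(k+3)(k+4)},\qquad R_k-R_{k-1}\le\frac{2R_{k-1}}k .
\end{equation}
For $k=1$, condition \eqref{F0} gives $R_1=R_0$ and $s_1\le R_0/5$. Let $k\ge2$ and $R=R_{k-1}$. We have
\[
\rho_k-\rho_{k-1}=\frac\tau{\sqrt k}\Big[(R_{k-1}-R_{k-2})-R_{k-2}\big(\sqrt{k/(k-1)}-1\big)\Big].
\]
The bracket is a difference of two numbers in $[0,2R/(k-1)]$. Since $(k+2)(k+3)\le20(k-1)^2$ and $2240\tau^2<1$, condition \eqref{F2} yields
\begin{equation}\label{uk}
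u_k^2+\eta_k\le s_{k-1}^2+\frac{R^2}{k(k+2)(k+3)}\le\frac{(3+1/k)R^2}{(k+2)(k+3)} .
\end{equation}
In particular $R_k-R_{k-1}\le u_k\le2R/k$. Next,
\[
z_k-z_{k-1}=\frac k{k+4}(\hz_k-\hz_{k-1})+\frac4{k+4}\cdot\frac{\hz_{k-1}-z_0}{k+3}.
\]
By convexity and \eqref{uk},
\begin{equation}\label{sk}
s_k^2\le\frac{k\,u_k^2}{k+4}+\frac{4R^2}{(k+4)(k+3)^2}\le\frac{R^2}{(k+3)(k+4)}\Big[\frac{3k+1}{k+2}+\frac4{k+3}\Big].
\end{equation}
The last bracket is less than $3$, which proves \eqref{ind}. As $\|\hz_k-z_k\|\le4R_k/(k+4)$, we obtain (b) for $k\le N$.

The first inequalities in \eqref{uk} and \eqref{sk} give $\eta_k\le s_{k-1}^2-s_k^2+5R_{k-1}^2/k^3$. Let $S_k=s_k^2/R_{k-1}^2$, so that $S_k\le3/k^2$. Since $R_{k-2}\le R_{k-1}\le2R_{k-2}$,
\[
\frac{\tau^2\lambda_k^2}{8k}\le\frac{\eta_k}{R_{k-1}^2}\le S_{k-1}-S_k+\frac5{k^3}.
\]
Sum over $n<k\le\min\{2n,N\}$. The right side sums to at most $6/n^2$, so $\sum\lambda_k^2\le96/(\tau^2n)$. By the Cauchy--Schwarz inequality, $\sum\lambda_k\le500$ over this range. Taking $n=1,2,4,\dots$ gives
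\begin{equation}\label{cost1}
\textstyle\sum_{k=2}^N\lambda_k\le500\lceil\log_2N\rceil .
\end{equation}

\emph{The second stage.} For $N\le k\le2N-1$ put $j=2N-k$. Then $\rho_k=j\delta$ with $\delta=\tau R_{N-1}N^{-3/2}$. We claim that
\[
s_k^2\le7500\,\delta^2j .
\]
For $k=N$ this follows from \eqref{ind}. For $k>N$, condition \eqref{F2} and the claim for $k-1$ give
\begin{equation}\label{uk2}
u_k^2+\eta_k\le s_{k-1}^2+28\delta^2\le\big(7500(j+1)+28\big)\delta^2 .
\end{equation}
Since $s_k=ju_k/(j+1)$ and $28j\le7500(j+1)$, the claim holds for $k$. We also get $u_k\le87\delta\sqrt{j+1}$.

By \eqref{update}, $\hz_k-z_k=\hz_{k-1}-z_{k-1}+(\hz_k-\hz_{k-1})/(j+1)$ for $k>N$. Therefore
\[
\|\hz_k-z_{k-1}\|\le\|\hz_N-z_N\|+\sum_{i=1}^{N-1}\frac{87\delta}{\sqrt{i+1}}+s_k\le\frac{4R_N}N+261\,\delta\sqrt N\le\frac{10R_N}N,
\]
which completes (b).

Finally, \eqref{uk2} gives $\eta_k\le s_{k-1}^2-s_k^2+28\delta^2$. Sum over the indices $k>N$ with $n\le j<2n$. The result is at most $15028\,\delta^2n$, while $\eta_k\ge n^2\delta^2\lambda_k^2/4$ for each of these indices. Hence $\sum\lambda_k^2\le60112/n$, and so $\sum\lambda_k\le250$ over this range. There are $\lceil\log_2N\rceil$ such ranges with $n=1,2,4,\dots$ Adding \eqref{cost1} proves (c).
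\end{proof}

\section{A Partially Inexact Interior-Point ADMM and its Complexity Analysis}\label{sec:admm}

We return to \eqref{prob}, where $A:\X\to\Gamma$ and $B:\Y\to\Gamma$ are linear and $g$ is proper, closed and convex. We assume that
\begin{equation}\label{fform}
f=f_0+\iota_C,\qquad f_0(x)=\tfrac12\inner{Qx}{x}+\inner cx,\qquad Q\succeq0,
\end{equation}
and that $F$ is a $\nu$-self-concordant barrier for $C$. This covers linear, quadratic, second-order cone and semidefinite blocks. Any closed convex function with a barrier for its epigraph takes the form \eqref{fform} after adding one variable, on which $A$ does not act.

Fix $\beta>0$ and self-adjoint operators $G\succeq0$ on $\X$ and $H\succeq0$ on $\Y$. For $z=(x,y,\gamma)$ define
\[
T(z)=\begin{bmatrix}\partial f(x)-A^*\gamma\\ \partial g(y)-B^*\gamma\\ Ax+By-b\end{bmatrix},\qquad
M=\begin{bmatrix}G&0&0\\0&H+\beta B^*B&0\\0&0&I/\beta\end{bmatrix}.
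\]
The first subproblem of the proximal ADMM at $z$ is \eqref{sub} with
\[
P=Q+G+\beta A^*A,\qquad q=q(z):=Gx-c+A^*\big(\gamma-\beta(By-b)\big).
\]
We assume that $\Omega:=T^{-1}(0)$ is nonempty, that the subproblems \eqref{ysub} below have solutions, and that $P+\nabla^2F\succ0$. The last condition is automatic if $G\succ0$ or if $C$ contains no line. Differences $q(z)-q(z')$ lie in the range of $P$, as the tracking procedure requires.

An \emph{ADMM step with data $(z,\rho)$} calls the tracking procedure with input $(q(z),\rho/\sqrt\nu)$ and receives $(\hat x,w)$. It then computes
\begin{equation}\label{ysub}
\hat y\in\operatorname*{argmin}_{y'\in\Y}\Big\{g(y')-\inner\gamma{By'}+\frac\beta2\|A\hat x+By'-b\|^2+\frac12\|y'-y\|_H^2\Big\},
\end{equation}
\[
\tilde\gamma=\gamma-\beta(A\hat x+By-b),\qquad\hat\gamma=\gamma-\beta(A\hat x+B\hat y-b),
\]
and returns $\hz=(\hat x,\hat y,\hat\gamma)$ and $\tz=(\hat x,\hat y,\tilde\gamma)$.

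\medskip\noindent
{\bf Partially Inexact Interior-Point ADMM}
\\[1mm]
Step 0. Choose $z_0$. Start the tracking procedure on the first subproblem and find $\rho_1$ for which the step with data $(z_0,\rho_1)$ satisfies \eqref{F0}; see Remark~\ref{rem:init}. Set $k=1$.
\\
Step 1. Let $\hz_k$ and $\tz_k$ be the output of the ADMM step with data $(z_{k-1},\rho_k)$.
\\
Step 2. Update by one of the following rules, the same one throughout the run.
\begin{itemize}
\item \emph{Classical rule.} Set $z_k=\hz_k$. If $\rho_k<\tau\|z_k-z_{k-1}\|_M$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\rho_k/2$.
\item \emph{Anchored rule.} Compute $R_k$, $z_k$ and $\rho_{k+1}$ as in the two-stage anchored framework, and stop if $k=2N-1$.
\end{itemize}
Increase $k$ by one and return to Step 1.

\medskip
We write $\varepsilon_k=2\rho_k^2$, and $J_k$ for the number of refreshes in iterations $2,\dots,k$. These iterations use $J_k$ evaluations of $(\nabla F,\nabla^2F)$, $J_k$ factorizations, and at most $k+2J_k$ solves with a stored factorization.

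\begin{remark}
(i) For $G=I/\beta$, the objects $T$, $M$ and $d_0$ are those of \cite{AGM} with multiplier stepsize $\theta=1$. For $G=0$, the quantity $d_0$ involves only $y$ and the coupling multiplier. It never involves multipliers of the constraints that describe $C$, which it would if those constraints were moved into the coupling equation. (ii) The test in the classical rule is a relative error criterion. When it fails, the step is still accepted and the barrier parameter is reduced.
\end{remark}

We first identify the residual certified by a step.

\begin{lemma}\label{lem:incl}
For an ADMM step with data $(z,\rho)$, there is $u\in\partial g(\hat y)$ such that, with $\varepsilon=2\rho^2$,
\begin{equation}\label{incl}
M(z-\hz)=\begin{bmatrix}\nabla f_0(\hat x)+w-A^*\tilde\gamma\\ u-B^*\tilde\gamma\\ A\hat x+B\hat y-b\end{bmatrix}\in
\begin{bmatrix}\partial_\varepsilon f(\hat x)-A^*\tilde\gamma\\ \partial g(\hat y)-B^*\tilde\gamma\\ A\hat x+B\hat y-b\end{bmatrix}.
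\end{equation}
\end{lemma}

\begin{proof}
The first row of the equality restates $P\hat x+w=q(z)$. The second is the optimality condition of \eqref{ysub}, and the third is the definition of $\hat\gamma$. The inclusion follows from Lemma~\ref{lem:track}(b).
\end{proof}

Thus $\|z-\hz\|_M$ and $\varepsilon$ measure how far $\tz$ is from satisfying the KKT conditions, in the same sense as in \cite{AGM}. The next result connects the method with Section~\ref{sec:frame}.

\begin{proposition}\label{pr:inst}
\begin{itemize}
\item[(a)] For an ADMM step with data $(z,\rho)$ and every $z^*\in\Omega$,
\[
\|\hz-z^*\|_M^2+D\le\|z-z^*\|_M^2+4\rho^2,\qquad D:=\|\hat x-x\|_G^2+\|\hat y-y\|_H^2+\tfrac1\beta\|\tilde\gamma-\gamma\|^2 .
\]
\item[(b)] If the next step has data $(z',\rho')$ and output $\hz'$, and its call has length $\Lambda$, then
\[
\|\hz'-\hz\|_M^2+\frac{\rho\rho'\Lambda^2}{4\nu}\le\|z'-z\|_M^2+28(\rho'-\rho)^2 .
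\]
\item[(c)] If in (b) $z'=z$ and $\rho'\in\{\rho/2,2\rho\}$, then $\|\hz'-\hz\|_M\le6|\rho'-\rho|$ and $\Lambda\le7.5\sqrt\nu$.
\end{itemize}
Consequently, under either rule, \eqref{F1} and \eqref{F2} hold with $\lambda_k=\Lambda_k/\sqrt\nu$, where $\Lambda_k$ is the length of the call in iteration $k$. Moreover,
\begin{equation}\label{Jk}
\textstyle J_k\le1+10\sqrt\nu\sum_{i=2}^k\lambda_i .
\end{equation}
\end{proposition}

\begin{proof}
Consider any three vectors $z,\hz,\tz$ that satisfy the linear relation $\tz-\hz=(0,0,\beta B(\hat y-y))$. Then $\|\tz-z\|_M^2-\|\tz-\hz\|_M^2=D$, with $D\ge0$ given by the formula in (a). Expanding the squares gives
\begin{equation}\label{ident}
\|z\|_M^2-\|\hz\|_M^2=2\inner{M(z-\hz)}{\tz}+D .
\end{equation}
The relation holds for each ADMM step. It also holds after subtracting $z^*$ from all three vectors, and for the difference of two steps.

(a) Let $z^*=(x^*,y^*,\gamma^*)$. By \eqref{incl} and $Ax^*+By^*=b$,
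\[
\inner{M(z-\hz)}{\tz-z^*}=\inner{\nabla f_0(\hat x)+w-A^*\gamma^*}{\hat x-x^*}+\inner{u-B^*\gamma^*}{\hat y-y^*}.
\]
The subgradient inequalities at $\hat x$ and $\hat y$ bound the right side below by $\operatorname{gap}(\hat x,\hat y)-2\rho^2$, where
\[
\operatorname{gap}(\hat x,\hat y):=f(\hat x)+g(\hat y)-f(x^*)-g(y^*)-\inner{\gamma^*}{A\hat x+B\hat y-b}.
\]
This quantity is nonnegative because $z^*\in\Omega$. Hence
\begin{equation}\label{gap}
0\le\operatorname{gap}(\hat x,\hat y)\le\inner{M(z-\hz)}{\tz-z^*}+2\rho^2 .
\end{equation}
Now apply \eqref{ident} to $z-z^*$, $\hz-z^*$ and $\tz-z^*$.

(b) Apply \eqref{ident} to the difference of the two steps. By \eqref{incl}, the inner product in it equals
\[
\|\hat x'-\hat x\|_Q^2+\inner{w'-w}{\hat x'-\hat x}+\inner{u'-u}{\hat y'-\hat y}.
\]
The first and last terms are nonnegative. By \eqref{key}, the middle term is at least $\rho\rho'\Lambda^2/(8\nu)-14(\rho'-\rho)^2$.

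(c) This follows from (b), since $(\rho'-\rho)^2=\rho\rho'/2$ and $56<7.5^2$.

The last assertions follow from (a), (b) and the count of refreshes in Section~\ref{sec:track}.
\end{proof}

\begin{remark}[Initialization]\label{rem:init}
Step 0 is a partial interior-point solve of the first subproblem. We assume the usual input of a path-following method: some $\sigma>0$ and a point at which
\[
\sigma^{-2}\big(\tfrac12\inner{Px}x-\inner{q(z_0)}x\big)+F(x)
\]
has Newton decrement at most $1/8$. Such points exist, for example, if $P\succ0$ or $C$ is bounded. By Theorem~\ref{th:sc}(a) and (b), one Newton step gives \eqref{start} with $w=q(z_0)-Px$.

Starting from $\rho=\sqrt\nu\sigma$, repeat the ADMM step at $z_0$ and compute $\chi=\tau\|\hz-z_0\|_M/\rho$. Double $\rho$ while $\chi>1$, and halve it while $\chi<1/3$. By Proposition~\ref{pr:inst}(c), each repetition costs $\bO(\sqrt\nu)$ refreshes. A doubling gives a new value $\chi'$ with $|\chi'-\chi/2|\le3\tau$, and a halving gives $\chi'\le2\chi+6\tau$. So the interval $[1/3,1]$, which is \eqref{F0}, cannot be skipped, and doubling terminates. If halving never terminates, then the residual and $\varepsilon$ in \eqref{incl} tend to zero geometrically, and Step 0 already solves the problem.
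\end{remark}

We can now prove the main results. The first concerns the classical rule.

\begin{theorem}\label{th:plain}
Under the classical rule, let $\Phi_k=\|z_k-z_{k-1}\|_M^2+14\varepsilon_k$. For every $k\ge2$,
\[
\Phi_k\le\min\Big\{\frac{2d_0}{k-1},\,(101\rho_k)^2\Big\},\qquad J_k\le1+2100\sqrt{\nu k\log_2(\rho_1/\rho_k)} .
\]
\end{theorem}

\begin{proof}
Write $s_k=\|z_k-z_{k-1}\|_M$, so that $\Phi_k=s_k^2+28\rho_k^2$. Since $\rho_k\le\rho_{k-1}$, we have $(\rho_k-\rho_{k-1})^2\le\rho_{k-1}^2-\rho_k^2$. So \eqref{F2} gives
\begin{equation}\label{Phi}
\Phi_k+\tfrac14\rho_k^2\lambda_k^2\le\Phi_{k-1}.
\end{equation}
Call $i$ a halving index if $\rho_{i+1}=\rho_i/2$. By \eqref{F0}, $i=1$ is one. At a halving index,
\[
\Phi_i\le(\tau^{-2}+28)\rho_i^2\le(101\rho_{i+1})^2 .
\]
By \eqref{Phi}, the iterations $k$ with $\rho_k=\rho_{i+1}$ then satisfy $\Phi_k\le(101\rho_k)^2$, and their $\lambda_k^2$ sum to at most $202^2$. The numbers $\rho_2,\dots,\rho_k$ take $\log_2(\rho_1/\rho_k)$ distinct values. The bound on $J_k$ now follows from \eqref{Jk} and the Cauchy--Schwarz inequality.

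It remains to prove the rate. Let $D_i$ be the quantity $D$ of iteration $i$, and let $\Delta$ denote a backward difference. Then $D_i=s_i^2+2\inner{\Delta\gamma_i}{B\Delta y_i}$. Since $B^*\gamma_i-H\Delta y_i\in\partial g(y_i)$, monotonicity gives
\[
2\inner{\Delta\gamma_i}{B\Delta y_i}\ge\|\Delta y_i\|_H^2-\|\Delta y_{i-1}\|_H^2\qquad(i\ge2).
\]
Also $D_1\ge\|\Delta y_1\|_H^2$. Put $S=\sum_{i=2}^ks_i^2$ and $U=\sum_{i=1}^k\rho_i^2$. Proposition~\ref{pr:inst}(a) yields
\[
\textstyle S\le\sum_{i=1}^kD_i\le d_0+4U .
\]
Separating the halving indices from the others gives $U\le\frac43\rho_1^2+\tau^2S$. With \eqref{rho1}, these two inequalities imply $U\le d_0/32$. By \eqref{Phi}, $(k-1)\Phi_k\le S+28U\le2d_0$.
\end{proof}

\begin{remark}
Let $0<\bar\rho\le\sqrt{d_0}/2$, and let $k$ be the first index with $\Phi_k\le\bar\rho^2$. Then $k=\bO(d_0/\bar\rho^2)$, and $\rho_k>\bar\rho/202$ if $k\ge2$. With $L=\log(\sqrt{d_0}/\bar\rho)$, it follows that
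\[
J_k=\bO\big(\sqrt{\nu kL}\big),\qquad\text{and hence}\qquad J_k\le k+\bO(\nu L).
\]
So the classical ADMM needs at most one factorization per iteration, up to an additive term that is logarithmic in the accuracy.
\end{remark}

With the anchored rule, the number of factorizations is only logarithmic in the number of iterations.

\begin{theorem}\label{th:main}
Under the anchored rule, the final iteration $k=2N-1$ satisfies \eqref{incl} with
\begin{equation}\label{main}
\|z_{k-1}-\hz_k\|_M\le\frac{70\sqrt{d_0}}N,\qquad\varepsilon_k\le\frac{d_0}{25N^3},\qquad J_k\le1+7500\sqrt\nu\,\lceil\log_2N\rceil .
\end{equation}
In addition, for every $k\le N$ and $z^*\in\Omega$,
\begin{equation}\label{main2}
\|z_{k-1}-\hz_k\|_M\le\frac{42\sqrt{d_0}}k,\qquad\varepsilon_k\le\frac{d_0}{25k},\qquad0\le\operatorname{gap}(\hat x_k,\hat y_k)\le\frac{170\|z_0-z^*\|_M^2}k .
\end{equation}
\end{theorem}

\begin{proof}
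By Proposition~\ref{pr:inst}, the method is an instance of the two-stage anchored framework. The bounds on the residuals follow from Theorem~\ref{th:frame}(a) and (b). Those on $\varepsilon_k$ follow from \eqref{rho}, Theorem~\ref{th:frame}(a) and $98\tau^2<1/25$. The bound on $J_k$ follows from Theorem~\ref{th:frame}(c) and \eqref{Jk}.

For the gap, note that $\|\tz_k-\hz_k\|_M\le\|z_{k-1}-\hz_k\|_M$. By Theorem~\ref{th:frame}(a), $\|\tz_k-z^*\|_M\le4\|z_0-z^*\|_M$ for $k\le N$. Insert this and the first two bounds of \eqref{main2} into \eqref{gap}.
\end{proof}

The parameter $\varepsilon$ can be made as small as desired at logarithmic cost, and $N$ need not be known in advance.

\begin{corollary}\label{cor:main}
Let $\bar\rho,\bar\varepsilon>0$. Run the anchored rule with $N$ the first index such that $11R_N\le N\bar\rho$. Then repeat the final step at the same $z$, halving $\rho$ each time, until $2\rho^2\le\bar\varepsilon$. The output satisfies \eqref{incl} with $\|z-\hz\|_M\le\bar\rho$ and $\varepsilon\le\bar\varepsilon$. After Step 0, this takes at most $2\lceil77\sqrt{d_0}/\bar\rho\,\rceil$ solutions of \eqref{ysub} and
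\[
\bO\Big(\sqrt\nu\,\log\Big(2+\frac{d_0}{\min\{\bar\rho^2,\bar\varepsilon\}}\Big)\Big)
\]
barrier evaluations and factorizations, with an absolute implied constant.
\end{corollary}

\begin{proof}
Theorem~\ref{th:frame}(a) gives $N\le\lceil77\sqrt{d_0}/\bar\rho\,\rceil$. By Proposition~\ref{pr:inst}(c), the repetitions move $\hz$ by at most $6\rho_{2N-1}\le R_N/N$ in total. By Theorem~\ref{th:frame}(b), the final residual is at most $11R_N/N\le\bar\rho$.

There are $\bO(\log(2+d_0/\bar\varepsilon))$ repetitions, each of length at most $7.5\sqrt\nu$. Together with \eqref{main}, this gives the number of refreshes. The inputs of these calls do not depend on $\hat y$, so \eqref{ysub} has to be solved only in the last repetition.
\end{proof}

\begin{remark}
For comparison, the pointwise bound of \cite{AGM} is $\bO(d_0/\bar\rho^2)$ iterations with $\varepsilon=0$, and its ergodic bound is $\bO(\sqrt{d_0}/\bar\rho+d_0/\bar\varepsilon)$ iterations. Each of those iterations has its own inner loop. Corollary~\ref{cor:main} has the iteration count of the exact anchored ADMM \cite{Kim,SYZZ}. Its factorization count is that of one path-following solve which reduces a duality gap from $d_0$ to $\min\{\bar\rho^2,\bar\varepsilon\}$.
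\end{remark}

\section{Sharpness and Applications}\label{sec:ex}

\subsection{Sharpness of the Bounds}

The order $1/k$ in \eqref{main2} cannot be improved in general. Indeed, minimizing the sum of two Lipschitz convex functions over a ball has the form \eqref{prob}, with $C$ the ball and the constraint $x=y_1=y_2$. In high dimension, every deterministic method needs $\Omega(1/\varepsilon)$ proximal evaluations to solve this problem to accuracy $\varepsilon$ \cite{WS}.

For the factorizations, we prove a lower bound for short-step methods, in the spirit of \cite{NT}. Call $x^0,\dots,x^m\in\inte C$ a \emph{short-step chain} if $\|x^{i+1}-x^i\|_{x^i}\le1/2$ for all $i$. Let $\one$ be the vector of ones.

\begin{proposition}\label{pr:lower}
Take $C=\R^n_+$, $F(x)=-\sum_i\ln x_i$, $\nu=n$, $f_0(x)=\inner\one x$ and $g=0$. Let the constraint be $x-y=0$, and take $\beta=1$, $G=H=0$ and $z_0=(0,\one,0)$. Then $d_0=n$. Every short-step chain from $\hat x_1$ to a point with objective error at most $170d_0/N$ has at least $\sqrt\nu\ln(N/10200)$ steps. In particular, under the anchored rule,
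\[
J_N\ge\sqrt\nu\ln(N/10200)-1 .
\]
\end{proposition}

\begin{proof}
Here $\Omega=\{0\}$, $P=I$ and $q(z_0)=0$. So the first step has $w=-\hat x_1$, $\hat y_1=\hat x_1$ and $\hat\gamma_1=0$. Let $\sigma=\rho_1/\sqrt n$. By Lemma~\ref{lem:track}(a), every entry of $\hat x_1$ lies in $[0.9\sigma,1.1\sigma]$. Condition \eqref{F0} then gives $\sigma\ge\tau(1-1.1\sigma)$. Hence every entry exceeds $1/60$, and $F(\hat x_1)\le n\ln60$.

If $\inner\one x\le170n/N$, the arithmetic-geometric mean inequality gives $F(x)\ge n\ln(N/170)$. Along a step $h$ of a chain, the local norm of $h$ is at most $1$ by Theorem~\ref{th:sc}(a). So $F$ increases by at most $\sqrt n$ per step, which proves the first bound.

The point $\hat x_1$, the refresh points and $\hat x_N$ form a short-step chain, by \eqref{speed} and Theorem~\ref{th:sc}(a). The second bound thus follows from \eqref{main2}.
\end{proof}

\subsection{$L_1$-regularized Logistic Regression}

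In the second test problem of \cite{AGM}, $f(x)=\sum_{i=1}^m\log(1+\exp\inner{a_i}x)$, $A=-I$, and \eqref{ysub} is a shrinkage. The inequality $t_i\ge\log(1+\exp\inner{a_i}x)$ holds exactly when there is $u_i$ with
\[
\exp(-t_i)\le u_i,\qquad\exp(\inner{a_i}x-t_i)\le1-u_i .
\]
The epigraph of the exponential has a barrier with parameter $2$ \cite{NN}. So $f$ takes the form \eqref{fform} in the variables $(x,t,u)$, with $\nu=4m$. By Theorem~\ref{th:main}, a run of $k$ iterations needs $\bO(\sqrt m\log k)$ factorizations after Step 0, whatever the data $a_i$ are.

\subsection{Problems with Many Blocks}

In consensus optimization and scenario decomposition, $C=C_1\times\dots\times C_m$ and $P$ is block diagonal. Let $C_i$ have a barrier with parameter $\nu_i\ge1$, and put $\nu=\sum_i\nu_i$. Give each block its own tracking procedure, with the common value $\sigma=\rho/\sqrt\nu$. Summing Lemma~\ref{lem:track}(b) and (c) over the blocks shows that Lemma~\ref{lem:incl} and Proposition~\ref{pr:inst}(a)--(c) hold with $\Lambda^2=\sum_i\Lambda_{(i)}^2$, where $\Lambda_{(i)}$ is the length of the call in block $i$. The accuracy bounds of Theorem~\ref{th:main} are therefore unchanged. Since $\sum_i\Lambda_{(i)}\le\sqrt m\,\Lambda$, the average number of factorizations per block is at most
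\[
1+7500\sqrt{\nu/m}\,\lceil\log_2N\rceil .
\]
For blocks of equal size, this has the order of one interior-point solve of a single block. It does not depend on the number of blocks, and the inner solver factors no matrix that couples them.

\section{Conclusions}\label{sec:concl}

We have shown that the interior-point work in an ADMM can be shared among all its iterations. With two-stage anchoring, a run with $\bO(1/\bar\rho)$ iterations needs only $\bO(\sqrt\nu\log(1/\bar\rho))$ factorizations. The reason is inequality \eqref{key}: motion in the barrier metric, which forces new factorizations, also dissipates the velocity of the outer iteration.

The constants have not been optimized, and we report no numerical experiments. The lower bound on factorizations applies to short-step methods only. Our analysis uses the multiplier stepsize $\theta=1$, for which the ADMM map is nonexpansive, and we do not know whether the bounds extend to the larger stepsizes allowed in \cite{AGM}.

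\end{document}
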